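\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathcal{L}}

\begin{document}
\title[Independence of log-spacings]{The exact domain of validity of Malmquist's representation for log-spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an ordered sample $X_{1,n}\le\dots\le X_{n,n}$ from a distribution function $F$ on $(0,\infty)$, and its log-spacings
\[
D_j=\log X_{n-j+1,n}-\log X_{n-j,n},\qquad 1\le j\le k .
\]
Hill's estimator, the double-indexed Hill process and the exponential regression model are all studied by treating the $D_j$ as independent exponential variables. We find all $F$ for which this is correct in total variation. Put $q(x)=\log F^{-1}(1-e^{-x})$ and exclude an atom at the upper endpoint. The log-spacings are asymptotically independent for every intermediate sequence $k$ if and only if $\log q'$ ultimately has a weak derivative $\xi$ with $\int^\infty\xi^2<\infty$ or $\int^\infty(1+\xi)^2<\infty$. For every other $F$ they become singular to all product measures along some intermediate sequence. Under a second order condition we obtain the exact error of the exponential regression model. It does not contain the factor $\sqrt k$ which limits the Pareto approximation. We also measure the dependence in the Weibull domain, and we show that all $n-1$ log-spacings are asymptotically independent exactly for the double Pareto laws.
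\end{abstract}

\keywords{Extreme value theory; log-spacings; Malmquist representation; exponential regression model; functional Hill process; total variation}
\maketitle

\section{Introduction}

\subsection{General introduction}

Let $X_1,X_2,\dots$ be independent copies of a positive random variable $X$ with distribution function (\textit{df}) $F$. A sequence $k=k(n)$ is called intermediate if $k\to\infty$ and $k/n\to0$. Every scale invariant statistic of the $k+1$ largest observations is a function of the log-spacings
\[
D_j=\log X_{n-j+1,n}-\log X_{n-j,n},\qquad 1\le j\le k .
\]
Examples are Hill's estimator $k^{-1}\sum_{j\le k} jD_j$ and the double-indexed process
\begin{equation}\label{T}
T_n(f,s)=\sum_{j=1}^k f(j)D_j^s,\qquad f:\mathbb N^*\to\R_+,\quad s>0,
\end{equation}
of Lo and Ngom \cite{LN}. For a Pareto law with extreme value index $\gamma$, the $jD_j$ are independent exponential variables with mean $\gamma$. This is the representation of Malmquist \cite{Mal} and R\'enyi \cite{Ren}. Exact independence properties of this kind are very restrictive, see \cite{GK}. For other laws the representation is used as an approximation, and three kinds of justification are available.

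When $k$ is fixed, Weissman \cite{Wei} showed that the upper spacings have independent exponential limits in the Gumbel domain. The same holds for the index $-1$, see Nagaraja \textit{et al.} \cite{NBZ}.

When $k$ grows, the upper order statistics can be compared in total variation with those of a Pareto sample (Reiss \cite{Rei}, Falk \textit{et al.} \cite{FHR}). The error contains the term $\sqrt k\,|A(n/k)|$, where $A$ is the second order rate function. So this comparison stops just when the bias of Hill's estimator begins to matter.

For larger $k$, Beirlant \textit{et al.} \cite{BDGM} and Feuerverger and Hall \cite{FH} introduced the \emph{exponential regression model}, in which the $jD_j$ remain independent and exponential but their means depend on $j$. It is the basis of many methods of bias reduction and threshold selection. Beirlant \textit{et al.} \cite{BDGS} supported it by a pathwise expansion under a second order condition. Such an expansion does not control the joint law, and its remainder has to be examined again for each new statistic. For the process (\ref{T}) this is the role of the hypotheses (H0a)--(H2b) of \cite{LN}. Kevei and Viharos \cite{KV} avoid the difficulty by taking independent log-spacings as the definition of their model.

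\subsection{Motivations and scope of the paper}

Lo and Ngom single out (\ref{T}) because it behaves like a sum of independent variables. They would like to use it as a process, combining its margins and selecting among them. This raises the question which we settle here:
\begin{quote}
For which $F$ is the whole vector $(D_1,\dots,D_k)$ close in total variation to a vector with independent coordinates?
\end{quote}
When the answer is positive, there is no remainder left to examine, whatever the statistic.

Theorem \ref{t1} gives a necessary and sufficient condition, together with a zero-one law. No smoothness and no domain of attraction are assumed beforehand. The condition is the finiteness of one of two integrals, and it puts no restriction on the intermediate sequence. Theorem \ref{t2} treats each sequence $k$ separately, under a second order condition, and gives the exact rate and constant. Theorem \ref{t3} measures the dependence in the Weibull domain. Theorem \ref{t4} answers the question for the entire sample.

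The sufficiency comes from an exact formula for a relative entropy. For the necessity we pass to the Gaussian limit of the quantile process. The criterion then resembles those for the equivalence of a Gaussian measure with Wiener measure (Shepp \cite{She}). A Gaussian limit is used in a similar way by Jiao \textit{et al.} \cite{JWX} for the broken sample problem.

\subsection{Basics of Extreme Value Theory}

Put $Y=\log X$ and
\[
q(x)=\log F^{-1}(1-e^{-x}),\qquad x>0 .
\]
Let $E_1,E_2,\dots$ be independent standard exponential variables. Malmquist's representation allows us to take
\[
\log X_{n-j+1,n}=q(\eta_j),\qquad \eta_j=\sum_{i=j}^n\frac{E_i}{i},\qquad D_j=q(\eta_j)-q(\eta_{j+1}).
\]
The variable $\eta_j$ lies at a distance of order $j^{-1/2}$ from $x_j=\log(n/j)$.

We call $q$ \emph{regular} on an open interval if it is of class $C^1$ there, $q'>0$, and $\log q'$ is locally absolutely continuous. We then write
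\[
a=q',\qquad \xi=a'/a,\qquad a_j=a(x_j),\qquad \xi_j=\xi(x_j).
\]
Thus $1/a(x)$ is the hazard rate of $Y$ at $q(x)$, and $\xi$ is the von Mises function of $Y$. If $\xi$ has a finite limit, this limit is the extreme value index of $Y$. The \textit{df} $F$ is in the Fr\'echet domain with index $\gamma>0$ if and only if $q(x+y)-q(x)\to\gamma y$ for all $y$. In the regular case the usual rate function is $A(t)=a(\log t)-\gamma$.

We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$, and $K(P|Q)$ for the relative entropy. For a random vector $V$, put
\[
\delta(V)=\inf\{\|\Law(V)-Q\|:\ Q\text{ is a product probability measure}\}.
\]
This quantity does not increase if we replace the coordinates by functions of disjoint groups of coordinates. We study
\[
\delta_{n,k}=\delta(D_1,\dots,D_k),\qquad
d_{n,k}=\big\|\Law\big((jD_j)_{j\le k}\big)-\Law\big((a_jE_j)_{j\le k}\big)\big\| .
\]
The first is defined for every $F$ and is nondecreasing in $k$. The second is the error of the exponential regression model, and $\delta_{n,k}\le d_{n,k}$. The letters $c$ and $C$ denote positive constants which may change from line to line.

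\section{Our results}

Each of the following three conditions includes the requirement that $q$ be regular on some half-line $(x_0,\infty)$. The two main ones are
\begin{equation}\tag{E0}
\int_{x_0}^\infty\xi(x)^2\,dx<\infty
\end{equation}
and
\begin{equation}\tag{E1}
\int_{x_0}^\infty(1+\xi(x))^2\,dx<\infty .
\end{equation}
For exact rates we suppose that $\xi$ is ultimately positive or ultimately negative and that, for some $\rho\le0$ and all $y\in\R$,
\begin{equation}\tag{S}
\xi(x)\to0,\qquad \xi(x+y)/\xi(x)\to e^{\rho y}\qquad(x\to\infty).
\end{equation}

\begin{theorem}\label{t1}
Let $F$ be any df on $(0,\infty)$ with no atom at its upper endpoint.

\noindent (A) If (E0) or (E1) holds, then $\delta_{n,k}\le d_{n,k}\to0$ for every intermediate sequence. More precisely, there is an absolute constant $C$ such that, whenever $1\le k<n/2$ and $q$ is regular on $(x,\infty)$ with $x=\log(n/2k)$,
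\begin{align}
d_{n,k}&\le C\Big(\int_x^\infty\xi^2\Big)^{1/2}+e^{-k/4},\label{b0}\\
d_{n,k}&\le C\Big(\int_x^\infty(1+\xi)^2\Big)^{1/2}+e^{-k/4}+\frac{k+1}{n}.\label{b1}
\end{align}

\noindent (B) If neither (E0) nor (E1) holds, there is an intermediate sequence $k_0(n)$ such that $\delta_{n,k}\to1$ whenever $k_0(n)\le k<n$.
\end{theorem}

If $F$ has an atom at its upper endpoint and $k=o(n)$, then $D_1=\dots=D_k=0$ with probability tending to one. So the excluded case is trivial.

\begin{theorem}\label{t2}
Let (S) hold, let $k$ be intermediate, and put
\[
m_{n,k}=\Big(\int_{\log(n/k)}^{\log n}\xi(x)^2dx\Big)^{1/2}.
\]
Then $\delta_{n,k}\to0$ if and only if $m_{n,k}\to0$. In that case $\delta_{n,k}$ and $d_{n,k}$ are both of exact order $m_{n,k}$, and we have the following equivalents.

\noindent (A) Case $\rho<0$. Here $m_{n,k}\to0$ always holds and, with $W$ a Wiener process,
\[
d_{n,k}\sim\frac12\,|\xi(\log(n/k))|\ \E\Big|\int_0^1\frac1t\int_0^tu^{-\rho}\,dW(u)\,dW(t)\Big| .
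\]

\noindent (B) Case $\rho=0$. We have $d_{n,k}\sim m_{n,k}/\sqrt{2\pi}$.
\end{theorem}

Strong dependence is better measured by the \emph{total correlation} $\kappa_{n,k}$. This is the minimum of $K(\Law(D_1,\dots,D_k)|Q)$ over all product measures $Q$, and it is attained at the product of the marginals.

\begin{theorem}\label{t3}
Let $q$ be regular on $(0,\infty)$, with $\xi$ bounded and $\xi(x)\to\gamma<0$. Then, for every intermediate sequence,
\[
\frac{\kappa_{n,k}}{\log k}\longrightarrow\frac12\min\{\gamma^2,(1+\gamma)^2\}.
\]
\end{theorem}

\begin{theorem}\label{t4}
Let $F$ be any df on $(0,\infty)$. Then $\delta_{n,n-1}\to0$ if and only if $X$ has a double Pareto law, in the sense that
\[
\log X=_d\mu+c_1E_1-c_2E_2\qquad\text{for some }\mu\in\R,\ c_1\ge0,\ c_2\ge0 .
\]
\end{theorem}

\subsection{Remarks and applications}

\subsubsection{General remarks on the conditions}

By the Cauchy--Schwarz inequality, $a(x+y)/a(x)$ tends to $1$ under (E0) and to $e^{-y}$ under (E1), locally uniformly in $y$. So asymptotic independence by itself forces $Y$ into a domain of attraction, with index $0$ or $-1$. In the Weibull domain $X$ and $Y$ have the same index. Hence Theorem \ref{t1}(B) applies to every $F$ with a negative index other than $-1$.

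In the Fr\'echet domain (E0) is a mild condition. It holds, for instance, if $a$ is ultimately monotone and Lipschitz with limit $\gamma>0$, since $\xi$ is then bounded and integrable. The convergence of $a$ to $\gamma$ may be arbitrarily slow.

The usual second order condition is neither sufficient nor necessary. If $a(x)=\gamma+e^{-x}+e^{-2x}\sin(e^{2x})$ for large $x$, then $A(t)\sim1/t$. But $\xi(x)=(2/\gamma)\cos(e^{2x})+o(1)$, so Theorem \ref{t1}(B) applies. If $a(x)=2+\sin\log x$, then (E0) holds although $F$ is in no domain of attraction.

\subsubsection{The exponential regression model}

The constant in (\ref{b0}) is absolute. Let $k\to\infty$ and consider any classes of \textit{df}'s on which $\int_{\log(n/2k)}^\infty\xi^2\to0$ uniformly. Then observing $(jD_j)_{j\le k}$ is asymptotically equivalent, in the sense of Le Cam, to observing the nonparametric regression $(a(\log(n/j))E_j)_{j\le k}$. No randomization is needed. For a loss with values in $[0,1]$, the risks of any procedure in the two experiments differ by at most $d_{n,k}$.

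If $a\to\gamma>0$ and (S) holds with $\rho<0$, Karamata's theorem gives $\xi(\log t)\sim\rho A(t)/\gamma$. By Theorem \ref{t2} the error of the regression model is then of order $|A(n/k)|$, against $\sqrt k|A(n/k)|$ for the Pareto model. No other model with independent log-spacings has an error of smaller order.

\subsection{The special case of the double-indexed Hill process}

Theorem \ref{t1}(A) and a maximal coupling give a representation without remainder.

\begin{corollary}\label{c1}
Let (E0) or (E1) hold and let $k$ be intermediate. For each $n$ there are, on a suitable probability space, independent standard exponential variables $E_1^*,\dots,E_k^*$ such that, outside an event of probability $d_{n,k}\to0$,
\[
T_n(f,s)=\sum_{j=1}^kw_j\,(E_j^*)^s,\qquad w_j=f(j)j^{-s}a_j^s,
\]
simultaneously for all $f$ and all $s>0$.
\end{corollary}

Functional limit theorems for $T_n$, over any class of pairs $(f,s)$, are therefore those of sums of independent variables. The coupling remains valid when $f$, $s$ and a number $k'\le k$ of terms are chosen from the log-spacings.

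For example, let $F$ be in the Fr\'echet domain and satisfy (E0). Then $a_j\to\gamma$ uniformly in $j\le k$. Under condition (K1) of \cite{LN}, that is $\sum_jf(j)^2j^{-2s}<\infty$, we get
\[
T_n(f,s)-\Gamma(s+1)\sum_{j\le k}w_j\ \to_d\ \gamma^s\sum_{j\ge1}f(j)j^{-s}\big(E_j^s-\Gamma(s+1)\big).
\]
Their condition (K2) gives $\max_j w_j^2/\sum_j w_j^2\to0$. The same difference, divided by $(\sum_j w_j^2)^{1/2}$, then tends to $\mathcal N(0,\Gamma(2s+1)-\Gamma(s+1)^2)$ by Lindeberg's theorem. With this centering, both limit laws of \cite{LN} hold for all $s>0$ and all intermediate $k$. Whether $a_j$ may be replaced by $\gamma$ in the centering is a deterministic question of bias.

\subsection{Proofs}

The lemmas are stated and proved in Section \ref{tech}. We write
\[
b=\log a,\qquad \tilde b(x)=b(x)+x,\qquad \psi(t)=e^t-1-t,
\]
and we use $0\le\psi(t)\le\frac12t^2e^{\max(t,0)}$. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a standard Poisson process, and put $\zeta_j=\log(n/\Gamma_j)$.

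\subsubsection{Proof of Theorem \ref{t1}(A)}

It is enough to prove (\ref{b0}) and (\ref{b1}), and in each of them we may assume that the integral is at most one. For (\ref{b0}), redefine $q$ on $(-\infty,x]$ so that it becomes regular on $\R$, with $b$ constant on $(-\infty,x]$. This does not change $a_1,\dots,a_k$. It changes $D_1,\dots,D_k$ only if $\eta_{k+1}\le x$, and
\[
\PP(\eta_{k+1}\le x)=\PP(\mathrm{Bin}(n,2k/n)\le k)\le e^{-k/4}.
\]
Lemmas \ref{ent}(1) and \ref{sum} and Pinsker's inequality give (\ref{b0}). For (\ref{b1}), make $\tilde b$ constant on $(-\infty,x]$ instead, and use Lemmas \ref{ent}(2), \ref{sum} and \ref{gam}. \qed

\subsubsection{Proof of Theorem \ref{t1}(B)}

For a random vector $V$, put
\[
\delta^*(V)=\max_I\|\Law(V_I,V_{I^c})-\Law(V_I)\otimes\Law(V_{I^c})\|,
\]
where $I$ runs over the sets of coordinates. The triangle inequality gives $\delta^*\le3\delta$. Moreover $\delta^*$ is lower semicontinuous for convergence in law, because the total variation distance is. Let $\varepsilon_0=10^{-3}$.

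Write $\eta(y)=\eta_{\lceil ne^{-y}\rceil}$, $Y_n(y)=q(\eta(y))$ and $t(y)=e^y-1$. By the central limit theorem, in the finite-dimensional sense,
\begin{equation}\label{clt}
\sqrt n\,(\eta(y)-y)\to_d W(t(y)),\qquad y>0 .
\end{equation}
A \emph{grid} is a finite set $0<y_0<\dots<y_r$. To a grid we attach the vector
\[
V_n=\big(Y_n(y_i)-Y_n(y_{i-1})\big)_{1\le i\le r},
\]
whose coordinates are sums of disjoint groups of log-spacings. We call the grid \emph{dependent} if $\liminf_n\delta^*(V_n)>\varepsilon_0$.

In Steps 1--4 we suppose that some half-line $(x_0,\infty)$ contains no dependent grid, and we deduce (E0) or (E1). Let $\mathcal D$ be the set of points of this half-line at which $q$ has a finite derivative, again denoted by $a$. Since $q$ is monotone, $\mathcal D$ has full measure.

\medskip\noindent\textit{Step 1: $q$ is locally absolutely continuous on $(x_0,\infty)$.}
Otherwise $dq$ has a nonzero singular part there. By \cite[Theorem 7.15]{Rud}, there is then $y_1>x_0$ with $(q(y_1+h)-q(y_1-h))/h\to\infty$ as $h\downarrow0$. Take $y_0,y_2\in\mathcal D$ with $y_0<y_1<y_2$. Let $h=\theta/\sqrt n$, and let $u_n$ be the average of $q(y_1-h)$ and $q(y_1+h)$. Consider the events
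\[
B=\{Y_n(y_1)-Y_n(y_0)>u_n-q(y_0)\},\qquad B'=\{Y_n(y_2)-Y_n(y_1)<q(y_2)-u_n\}.
\]
We have $Y_n(y_i)-q(y_i)=O_\PP(n^{-1/2})$ for $i=0,2$, while $\sqrt n\,|q(y_1\pm h)-u_n|\to\infty$. So, up to events of vanishing probability, both $B$ and $B'$ occur if $\eta(y_1)>y_1+h$, and neither occurs if $\eta(y_1)<y_1-h$. For small $\theta>0$, each of these two cases has limiting probability above $0.49$. Hence $\PP(B\cap B')-\PP(B)\PP(B')>0.2$ for large $n$. The grid $\{y_0,y_1,y_2\}$ is dependent, which is a contradiction.

\medskip\noindent\textit{Step 2: a bound on the correlations.}
For a grid in $\mathcal D$, the vector $V_n$, centered and multiplied by $\sqrt n$, converges in law to the vector of increments of $a(y)W(t(y))$. Put $v=at$. For an interval $[y,z]$, write $\Delta g=g(z)-g(y)$. The limiting increment over $[y,z]$ has variance
\begin{equation}\label{var}
\sigma^2=(\Delta a)^2t(y)+a(z)^2\Delta t=\frac{(\Delta v)^2}{t(z)}+v(y)^2|\Delta(1/t)| .
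\end{equation}
For $i<j$, the covariance of the $i$th and $j$th increments is $(\Delta v)_i(\Delta a)_j$. Put
\[
\alpha=(\Delta v)^2/\sigma^2,\qquad\beta=(\Delta a)^2/\sigma^2,
\]
with $0/0=0$. We discard the degenerate increments, and apply lower semicontinuity and Lemma \ref{gau}. For every grid in $\mathcal D$ we obtain
\begin{equation}\label{hs}
\sum_{i<j}\alpha_i\beta_j\le\tfrac12 .
\end{equation}

In particular we cannot have $a(y_0)=a(y_2)=0<a(y_1)$ with $y_0<y_1<y_2$ in $\mathcal D$, for then $\alpha_1\beta_2=1$. As $F$ has no atom at its endpoint, $q$ is not ultimately constant. By Step 1, $a$ is positive at arbitrarily large points of $\mathcal D$. Hence its zeros are bounded, and after increasing $x_0$ we may assume that $a>0$ on $\mathcal D$.

\medskip\noindent\textit{Step 3: the two alternatives.}
Choose $\theta\in[0,1)$ such that $l+\theta\in\mathcal D$ for all large integers $l$. Only such $l$ are considered below. Put $J_l=[l+\theta,l+1+\theta]$ and
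\[
p_l=e^{-l}\sup\sum_i\alpha_i,\qquad r_l=e^{l}\sup\sum_i\beta_i,
\]
where the suprema, possibly infinite, are over the grids in $\mathcal D\cap J_l$. We concatenate grids and use (\ref{hs}), once for the pairs $(J_l,J_{l+1})$ with $l$ even and once for those with $l$ odd. With the convention $0\cdot\infty=0$, this gives
\begin{equation}\label{pr}
\sum_lp_l\,r_{l+1}\le e .
\end{equation}
Next take $[y,z]=J_l$. Both $t(y)$ and $\Delta t$ are of order $e^l$, and $a(z)\Delta t=\Delta v-t(y)\Delta a$. So (\ref{var}) yields
\[
0<\sigma^2\le C\big(e^l(\Delta a)^2+e^{-l}(\Delta v)^2\big).
\]
Therefore $p_l+r_l\ge2c_0$ for a constant $c_0>0$.

By (\ref{pr}), $p_lr_{l+1}<c_0^2$ for all $l\ge l_0$. Suppose that $p_l\ge c_0$ for one such $l$. Then $r_{l+1}<c_0$, hence $p_{l+1}\ge c_0$, and so on. In this case (\ref{pr}) shows that the $r_l$ are ultimately summable. In the opposite case $r_l>c_0$ for all $l\ge l_0$, and (\ref{pr}) shows that the $p_l$ are ultimately summable.

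\medskip\noindent\textit{Step 4: regularity.}
Suppose that the $r_l$ are ultimately summable. For $y<z$ in $\mathcal D\cap J_l$, put $u=1-a(y)/a(z)$. Then
\[
\beta=\frac{u^2}{u^2t(y)+\Delta t},\qquad\beta\,t(y)\le e^2r_l\le\frac12
\]
for large $l$. Hence $u^2t(y)\le\Delta t$, and so
\[
u^2\le2\beta\,\Delta t\le2e^{l+2}\beta\,(z-y).
\]
In particular $|u|\le1/2$ for large $l$, so that $|\Delta\log a|\le2|u|$. For every grid in $\mathcal D\cap J_l$ we get
\[
\sum_i\frac{(\log a(y_i)-\log a(y_{i-1}))^2}{y_i-y_{i-1}}\le8e^2r_l .
\]
Thus $\log a$ is H\"older continuous on $\mathcal D\cap J_l$, and its continuous extension to $J_l$ satisfies the same inequality for all grids. By the classical criterion of F.~Riesz, the extension is absolutely continuous and $\int_{J_l}((\log a)')^2\le8e^2r_l$. The extensions agree at the endpoints, which lie in $\mathcal D$. Together with Step 1, this shows that $q$ is ultimately regular and that (E0) holds.

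Suppose now that the $p_l$ are ultimately summable. The second form of (\ref{var}) gives
\[
\alpha=\frac{u^2}{u^2/t(z)+|\Delta(1/t)|},\qquad u=1-v(z)/v(y).
\]
On $J_l$, the function $1/t$ and its derivative are $O(e^{-l})$. The same argument therefore gives $\int_{J_l}((\log v)')^2\le Cp_l$. Since $(\log v)'=\xi+1+1/t$, condition (E1) holds.

\medskip\noindent\textit{Step 5: the zero-one law.}
Assume that (E0) and (E1) both fail. We have shown that every half-line then contains a dependent grid. Fix $x>0$ and an integer $N$. Choose $N$ dependent grids in $(x,\infty)$, each to the right of the preceding one, with vectors $V_n^1,\dots,V_n^N$.

Let $y$ be the last point of one grid and $z$ the first point of the next. Then $\eta(z)=\eta(y)+S$, where $S$ is independent of $(\eta(y'))_{y'\le y}$. As a sum of independent exponential variables, $S$ has a log-concave density. This density is unimodal and bounded by $C(\mathrm{Var}\,S)^{-1/2}$, so that
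\[
\|\Law(S+h)-\Law(S)\|\le C|h|(\mathrm{Var}\,S)^{-1/2}.
\]
Replace $\eta(y)$ by an independent copy in the formula for $\eta(z)$. This makes the later vectors independent of the earlier ones and preserves the law of each of the two groups. Its cost in total variation is at most
\[
C\Big(\frac{\mathrm{Var}\,\eta(y)}{\mathrm{Var}\,S}\Big)^{1/2}\longrightarrow C\Big(\frac{t(y)}{t(z)-t(y)}\Big)^{1/2}.
\]
So, if the grids are chosen far enough apart, $\Law(V_n^1,\dots,V_n^N)$ is within $1/N$ of $\bigotimes_i\Law(V_n^i)$ for large $n$.

For large $n$, each $\Law(V^i_n)$ is at distance at least $\varepsilon_0/3$ from every product measure. The affinity $\int\sqrt{dP\,dQ}$ is multiplicative, and it lies between $1-\|P-Q\|$ and $(1-\|P-Q\|^2)^{1/2}$. Hence
\[
\liminf_n\delta_{n,\lceil ne^{-x}\rceil}\ge1-(1-\varepsilon_0^2/9)^{N/2}-1/N .
\]
Since $N$ is arbitrary, $\delta_{n,\lceil ne^{-x}\rceil}\to1$ for every $x>0$. Letting $x$ tend to infinity slowly enough with $n$, we obtain $k_0(n)$. Monotonicity in $k$ ends the proof. \qed

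\subsubsection{Proof of Theorem \ref{t2}}

We use the uniform convergence theorem and Potter's bounds \cite{BGT}. Put $m^2=\sum_{j\le k}\xi_j^2/j$. For fixed $j$ we have $\xi_j/\xi_1\to j^{-\rho}\ge1$. As $k\to\infty$, it follows that
\begin{equation}\label{esc}
\sum_{j\le J}\xi_j^2/j=o(m^2)\qquad\text{for each fixed }J .
\end{equation}
Uniform convergence gives $m^2\ge c\,\xi_k^2$ and, with (\ref{esc}), $m\sim m_{n,k}$. If $\rho<0$, Potter's bounds give $m^2\sim\xi_k^2/(2|\rho|)\to0$. In Steps 1--3 we assume that $m\to0$.

\medskip\noindent\textit{Step 1: expansion of the likelihood ratio.}
Let $\epsilon=1/100$. Take $x_0$ large and redefine $q$ so that $\xi=\xi(x_0)$ on $(-\infty,x_0]$. This changes the log-spacings with probability at most $e^{-cn}$, which is $o(m)$ because $m\ge|\xi_1|\ge n^{-C}$. Now $|\xi|\le\epsilon$ on $\R$ and
\begin{equation}\label{pot}
\xi(x+y)/\xi(x)\le2\exp\big(\epsilon y_++(|\rho|+\epsilon)y_-\big),\qquad x\ge x_0,\ y\in\R .
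\end{equation}
Let $I_j$ be the smallest interval containing $x_j$, $\eta_{j+1}$ and $\eta_j$. Let $h_j$ be its length, and put $\omega_j=\sup_{I_j}|\xi/\xi_j-1|$. By Lemma \ref{loc}, the moments of any given order of $\sqrt j\,h_j$ are bounded uniformly in $n$ and $j\le k$. By the same lemma and (\ref{pot}), so is the eighth moment of $(1+\omega_j)e^{\epsilon h_j}$. Also $\omega_j\to0$ in probability when $n\to\infty$ and $j\to\infty$ with $j\le k$. For $y\in I_j$,
\begin{equation}\label{tay}
\begin{split}
|b(y)-b(x_j)-\xi_j(y-x_j)|&\le|\xi_j|\omega_jh_j,\\
\psi(b(y)-b(x_j))&\le\xi_j^2(1+\omega_j)^2h_j^2e^{\epsilon h_j}.
\end{split}
\end{equation}

We use the notation $P$, $Q$, $L$, $Z_j$, $\ell_j$, $\mathcal F_j$ of Lemma \ref{ent}(1). That lemma and (\ref{tay}) give $K(P|Q)\le Cm^2$. The ratio $Z_j/E_j$ is the average of $e^{b-b(x_j)}$ over $[\eta_{j+1},\eta_j]$, an interval of length $E_j/j$. Also $|\E\eta_{j+1}-x_j|\le1/j$. Hence (\ref{tay}) yields $\E\sum_j(Z_j-E_j)^2\le Cm^2$ and
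\[
\ell_j=\xi_j(E_j-1)(\eta_{j+1}-\E\eta_{j+1})+R_j,
\]
where
\[
|R_j|\le C|\xi_j|(1+E_j)^2\big\{\omega_jh_j+j^{-1}+(1+\omega_j)^2h_j^2e^{\epsilon h_j}\big\}.
\]
So $j\,\E R_j^2/\xi_j^2$ is bounded, and it tends to zero as $n,j\to\infty$. By (\ref{esc}), $\sum_j\E R_j^2=o(m^2)$.

The variables $R_j-\E(R_j|\mathcal F_{j+1})$ are orthogonal. The variables $\E(R_j|\mathcal F_{j+1})=\E(\ell_j|\mathcal F_{j+1})$ are nonnegative, and their sum has mean $K(P|Q)\le Cm^2$. Therefore $\log L=M(E)+o_\PP(m)$, where
\[
M(z)=\sum_{j\le k}\xi_j(z_j-1)\Big\{\eta_{k+1}-\E\eta_{k+1}+\sum_{j<i\le k}\frac{z_i-1}{i}\Big\}.
\]

\medskip\noindent\textit{Step 2: expansion in $L^1$.}
Let $U$ be the vector formed by the $E_j-1$, $j\le k$, and the standardized $\eta_{k+1}$. Then $M(E)=\langle HU,U\rangle$ for a symmetric matrix $H$ with zero diagonal and Hilbert--Schmidt norm at most $m$. Consequently
\[
|M(Z)-M(E)|\le2|HU|\,|Z-E|+m|Z-E|^2=O_\PP(m^2).
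\]
Thus $2(\sqrt L-1)-M(Z)$ is $o(m)$ in $P$-probability. The same is true in $Q$-probability, since $\|P-Q\|\to0$.

Under $Q$, the $Z_j$ are independent standard exponential variables, independent of $\eta_{k+1}$. So $\E_QM(Z)^2\le m^2$. Moreover $\E_Q(\sqrt L-1)^2\le K(P|Q)\le Cm^2$. By uniform integrability, $2(\sqrt L-1)-M(Z)$ is $o(m)$ in $L^1(Q)$. As $L-1=2(\sqrt L-1)+(\sqrt L-1)^2$, we conclude that $\E_Q|L-1-M(Z)|=o(m)$.

We now integrate out $\eta_{k+1}$. The density of $\Law(D_1,\dots,D_k)$ with respect to the regression model is
\begin{equation}\label{den}
1+M'+o_{L^1}(m),\qquad M'=\sum_{j<i\le k}\frac{\xi_j}{i}(Z_j-1)(Z_i-1).
\end{equation}
In particular $d_{n,k}=\frac12\E_Q|M'|+o(m)$.

\medskip\noindent\textit{Step 3: the lower bound and the constants.}
Let $M''$ be the part of $M'$ in which $i-j$ is odd. Using (\ref{den}), compute the density of the log-spacings with odd indices and that of the log-spacings with even indices. Their product is $1+M'-M''+o_{L^1}(m)$. Hence
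\[
3\delta_{n,k}\ge\delta^*(D_1,\dots,D_k)\ge\tfrac12\E_Q|M''|-o(m).
\]
We have $\E_Q(M'')^2\ge c\sum_{j\le k/2}\xi_j^2/j\ge cm^2$, because the ranges $(k/4,k/2]$ and $(k/2,k]$ make comparable contributions to $m^2$. For quadratic forms with zero diagonal in the $Z_j-1$, the $L^4$ norm is at most a constant times the $L^2$ norm. By H\"older's inequality, $\E_Q|M''|\ge cm$. So $\delta_{n,k}$ and $d_{n,k}$ are of exact order $m$.

Let $\rho<0$. View the array $(k\xi_j/(i\xi_k))\mathbf 1_{j<i}$ as a step function of $(u,t)=(j/k,i/k)$. It converges almost everywhere to $u^{-\rho}t^{-1}\mathbf 1_{u<t}$. By Potter's bounds it is dominated by the square integrable function $2t^{|\rho|/2-1}\mathbf 1_{u<t}$, so it converges in $L^2$. Approximate the limit in $L^2$ by step kernels on rectangles away from the diagonal, and apply the central limit theorem. This shows that $M'/\xi_k$ converges in law to the double Wiener integral in the statement. Its second moments are bounded, so (A) follows.

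Let $\rho=0$. The interval $[\log(n/k),\log n]$ has length tending to infinity. On any subinterval of fixed length, the ratio of two values of $\xi$ tends to one uniformly. Hence $\xi^*=\max_{j\le k}|\xi_j|=o(m)$, and
\[
\E_Q(M')^2=m^2+O((\xi^*)^2)\sim m^2 .
\]
By Hardy's inequality, the matrix of $M'$ has operator norm at most $2\xi^*$. A quadratic form with zero diagonal in i.i.d.\ standardized variables is asymptotically normal when its operator norm is negligible with respect to its Hilbert--Schmidt norm (de Jong \cite{dJ}). So $M'/m\to_d\mathcal N(0,1)$, which gives (B).

\medskip\noindent\textit{Step 4: necessity of $m\to0$.}
Suppose that, along a subsequence, $\delta_{n,k}\to0$ and $m\ge c$. Choose $\theta_n\to0$ with $\delta_{n,k}+\xi^*=o(\theta_n)$. Let $k'\le k$ be the first integer such that $\sum_{j\le k'}\xi_j^2/j\ge\theta_n^2$. Then $k'\to\infty$ and this sum is equivalent to $\theta_n^2$. Steps 1--3 apply to $k'$ and give $\delta_{n,k}\ge\delta_{n,k'}\ge c\theta_n$, which is a contradiction. \qed

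\subsubsection{Proof of Theorem \ref{t3}}

\textit{Upper bound.} Extend $q$ to $\R$ with $\xi=\gamma$ on $(-\infty,0]$, and fix $0<\epsilon<|\gamma|$. For large $x$ and all real $y$,
\[
|b(y)-b(x)-\gamma(y-x)|\le\epsilon|y-x| .
\]
Consider the two sums in Lemma \ref{ent}. For fixed $j$, their $j$th terms stay bounded as $n\to\infty$. This follows from Lemma \ref{loc} and, for the second sum, from the fact that $\E\Gamma_{j+1}^{-\lambda}<\infty$ when $\lambda<2$. For $j$ large, Lemma \ref{loc} bounds these terms respectively by
\[
(1+\epsilon)\frac{(|\gamma|+\epsilon)^2}{2j}\qquad\text{and}\qquad(1+\epsilon)\frac{(|1+\gamma|+\epsilon)^2}{2j}.
\]
The first sum gives $\limsup\kappa_{n,k}/\log k\le\gamma^2/2$.

For the second, let $P_0$ and $P_1$ be the laws of $(D_j)_{j\le k}$ and $(D'_j)_{j\le k}$, and let $Q_0$ be the law of $(a_jE_j/j)_{j\le k}$. By Lemma \ref{gam}, $P_1=\theta P_0+(1-\theta)P_2$, where $\theta=1-(k+1)/n$ and $P_2$ is a probability measure. For a mixture of two laws we have
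\[
\theta K(P_0|Q_0)+(1-\theta)K(P_2|Q_0)\le K(P_1|Q_0)+\log2 .
\]
Hence $\limsup\kappa_{n,k}/\log k\le(1+\gamma)^2/2$.

\medskip\noindent\textit{Lower bound.} Fix $h>0$ and an integer $r$. Take the increments of $q(\eta_j)$ between the successive ranks $\lfloor ke^{-ih}\rfloor$, $i\ge0$, and arrange them in blocks of $r$ consecutive increments. There are $\log k/(rh)+O(1)$ blocks. Relative entropy with respect to a product measure is superadditive. So $\kappa_{n,k}$ is at least the sum of the total correlations of the blocks.

Consider any sequence of blocks whose ranks tend to infinity. At these ranks the variables $\sqrt j(\eta_j-x_j)$ converge jointly to a centered Gaussian sequence $(O_i)$ with covariance $\lambda^{|i-i'|}$, where $\lambda=e^{-h/2}$. Since $a(x+y)/a(x)\to e^{\gamma y}$ locally uniformly, the increments converge, after an affine change of each coordinate, to
\[
O_i-\nu O_{i-1},\quad1\le i\le r,\qquad\nu=e^{-(\gamma+1/2)h}.
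\]
Let $\Sigma_r$ be the correlation matrix of this vector. Its total correlation is $-\frac12\log\det\Sigma_r$. By lower semicontinuity of relative entropy,
\[
\liminf\frac{\kappa_{n,k}}{\log k}\ge-\frac{\log\det\Sigma_r}{2rh}.
\]
The stationary sequence $O_i-\nu O_{i-1}$ has variance $1-\lambda^2+(\nu-\lambda)^2$. By the Kolmogorov--Szeg\H{o} formula, its one-step prediction variance is $(1-\lambda^2)\max(1,\nu^2)$. As $r\to\infty$, the lower bound thus tends to
\[
\frac1{2h}\log\frac{1-\lambda^2+(\nu-\lambda)^2}{(1-\lambda^2)\max(1,\nu^2)}.
\]
As $h\to0$, this tends to $\frac12\{\gamma^2-(-2\gamma-1)_+\}=\frac12\min\{\gamma^2,(1+\gamma)^2\}$. \qed

\subsubsection{Proof of Theorem \ref{t4}}

\textit{Necessity.} We return to the proof of Theorem \ref{t1}(B), with $x_0=0$. Now $\delta^*(V_n)\to0$ for every grid. Step 1 did not use the hypothesis on the endpoint, so $q$ is locally absolutely continuous. The limiting increments of Step 2 are independent, so $(\Delta v)_i(\Delta a)_j=0$ whenever $i<j$.

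Let $x^*\in[0,\infty]$ be the supremum of the $x$ such that $v$ is constant on $\mathcal D\cap(0,x)$. There are then constants $c_1,c_2\ge0$ such that $a=c_2/t$ on $\mathcal D\cap(0,x^*)$ and $a=c_1$ on $\mathcal D\cap(x^*,\infty)$. If $x^*=0$ we get $Y=_d\mu+c_1E_1$. If $x^*=\infty$ we get $Y=_d\mu-c_2E_2$.

Let $0<x^*<\infty$. Let $\varphi$ vanish at $0$ and be linear on each side, with slope $c_2/t(x^*)$ on the left and $c_1$ on the right. With $G=W(t(x^*))$ we have, jointly for $i=-1,0,1$,
\[
\sqrt n\,\big(Y_n(x^*+i/\sqrt n)-q(x^*)\big)\to_d\varphi(G+i).
\]
Hence $\varphi(G)-\varphi(G-1)$ and $\varphi(G+1)-\varphi(G)$ are independent. If the two slopes were different, these would be nonconstant functions of $G$, monotone in the same direction, and so positively correlated. Therefore $c_2=c_1(e^{x^*}-1)$. Integrating $a$, we find $Y=_dq(x^*)+c_1E_1-c_2E_2$.

\medskip\noindent\textit{Sufficiency.} If $c_1c_2=0$, the log-spacings are exactly independent. Otherwise, the number $N$ of observations with $Y>\mu$ is binomial with parameters $n$ and $p=c_1/(c_1+c_2)$. The distances from $\mu$ are exponential, with mean $c_1$ above $\mu$ and mean $c_2$ below $\mu$. So, given $N=l$ with $0<l<n$, the $D_j$ are independent. They are exponential with mean $c_1/j$ for $j<l$ and with mean $c_2/(n-j)$ for $j>l$. The variable $D_l$ is a sum of two independent exponential variables with means $c_1/l$ and $c_2/(n-l)$.

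Let $Q_0$ be the product of exponential laws with means $\mu_j=c_1/j$ for $j\le np$ and $\mu_j=c_2/(n-j)$ for $j>np$. With probability tending to one, $|N-np|\le n^{3/5}$. For such a value $l$ of $N$, the means listed above differ from the $\mu_j$ at $O(n^{3/5})$ indices only, and by factors $1+O(n^{-2/5})$. Replacing them by the $\mu_j$ costs $O(n^{-1/5})$ in relative entropy. After this replacement, the conditional law has density $D_l/\mu_l$ with respect to $Q_0$. Thus, up to $o(1)$ in total variation, the log-spacings have density
\[
\sum_{0<l<n}\PP(N=l)\,D_l/\mu_l .
\]
Under $Q_0$ its mean tends to one, and its variance is at most $\max_l\PP(N=l)\to0$. \qed

\section{Study of some models}

Lo and Ngom run their simulations on three models. Our theorems give the error of the independent representation in each of them.

\medskip\noindent\textbf{(1.)} Model I is $q(x)=\gamma x$. Here $d_{n,k}=0$.

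\medskip\noindent\textbf{(2.)} Model II is $q(x)=\gamma x+\log(1-e^{-\beta x})$. Here $\xi(x)\sim-\beta^2\gamma^{-1}e^{-\beta x}$, so $d_{n,k}$ is of order $(k/n)^\beta$ for every intermediate $k$. The Pareto approximation requires $k=o(n^{2\beta/(2\beta+1)})$.

\medskip\noindent\textbf{(3.)} Model III is $q(x)=\gamma x+\log(1-x^{-\beta})$ for large $x$. Here $\xi(x)\sim-\beta(\beta+1)\gamma^{-1}x^{-\beta-2}$. The Pareto approximation requires $k=o((\log n)^{2\beta+2})$, whereas Corollary \ref{c1} holds for every intermediate $k$. For $k\sim n^\theta$ with $0<\theta<1$, the error $d_{n,k}$ is of order $(\log n)^{-\beta-3/2}$.

\medskip Two examples in the Gumbel domain complete the list.

\medskip\noindent\textbf{(4.)} For the lognormal law, the $D_j$ are the upper spacings of a Gaussian sample and $\xi(x)\sim-1/(2x)$. For every intermediate $k$,
\[
d_{n,k}\sim\Big(\frac{\log k}{8\pi\,\log n\,\log(n/k)}\Big)^{1/2}\to0 .
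\]

\medskip\noindent\textbf{(5.)} If $a(x)=e^{-2\sqrt x}$, then $\xi(x)=-x^{-1/2}$. Condition (S) holds and (E0) fails. By Theorem \ref{t2}, $\delta_{n,k}\to0$ if and only if $\log k=o(\log n)$.

\section{Technical results}\label{tech}

\subsection{Technical lemmas}

\begin{lemma}\label{loc}
Let $1\le j<n$, and let $\chi_j$ be one of $\eta_j$, $\eta_{j+1}$, $\zeta_{j+1}$. With constants that do not depend on $n$ and $j$,
\[
\E e^{\sqrt j|\chi_j-x_j|/2}\le C,\qquad\E e^{\lambda(x_j-\chi_j)}\le C(\lambda)\quad(\lambda>0),\qquad\E(\chi_j-x_j)^2\le\frac1j+\frac C{j^2}.
\]
\end{lemma}

\begin{proof}
We have $0\le\E\eta_j-x_j\le1/j$ and $\sum_{i\ge j}i^{-2}\le j^{-1}+j^{-2}$. Also $\log\E e^{\lambda(E_1-1)}\le\lambda^2$ for all $\lambda\in(-\infty,1/2]$. For these $\lambda$ it follows that
\[
\E\exp\big(\lambda\sqrt j(\eta_j-\E\eta_j)\big)\le e^{2\lambda^2}.
\]
This proves the claims for $\eta_j$. They follow for $\eta_{j+1}$ because $0\le x_j-x_{j+1}\le1/j$. Finally, $\zeta_{j+1}-x_j=\log(j/\Gamma_{j+1})$ is the limit in law of $\eta_{j+1}-x_j$ as $n\to\infty$ with $j$ fixed, and Fatou's lemma applies.
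\end{proof}

The next lemma is a form of a comparison of Diaconis and Freedman \cite{DF}.

\begin{lemma}\label{gam}
For $r<n$ we have $(1-r/n)\,\Law(\eta_1,\dots,\eta_r)\le\Law(\zeta_1,\dots,\zeta_r)$. In particular these two laws are at distance at most $r/n$.
\end{lemma}

\begin{proof}
The density of $(ne^{-\eta_j})_{j\le r}$ with respect to the law of $(\Gamma_j)_{j\le r}$ is
\[
\frac{n!}{(n-r)!\,n^r}\,(1-t_r/n)_+^{n-r}\,e^{t_r}.
\]
Its maximum is at $t_r=r$ and equals $g(n)/g(n-r)$, where $g(i)=i!\,e^i/i^i$. Since $g(i)/g(i-1)=e(1-1/i)^{i-1}\le i/(i-1)$, this maximum is at most $n/(n-r)$.
\end{proof}

\begin{lemma}\label{gau}
Let $V$ be a Gaussian vector of any dimension, with positive variances and correlation matrix $\Sigma$. If $\delta^*(V)\le10^{-3}$, then $\|\Sigma-\mathrm{Id}\|_{HS}\le1$.
\end{lemma}

\begin{proof}
Fix $I$, and let $\varrho_1,\varrho_2,\dots$ be the canonical correlations of $V_I$ and $V_{I^c}$. The affinity between $\Law(V)$ and $\Law(V_I)\otimes\Law(V_{I^c})$ equals
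\[
\prod_l\frac{(1-\varrho_l^2)^{1/4}}{(1-\varrho_l^2/4)^{1/2}}\le\exp\Big(-\frac18\sum_l\varrho_l^2\Big).
\]
It is at least $1-10^{-3}$, so $\sum_l\varrho_l^2\le1/64$. We can write $\Sigma_{II^c}=\Sigma_{II}^{1/2}B\,\Sigma_{I^cI^c}^{1/2}$, where the nonzero singular values of $B$ are the nonzero $\varrho_l$. Hence $\|\Sigma_{II^c}\|_{HS}\le\|\Sigma\|_{op}/8$.

We now use the standard decoupling identity. If $I$ is a uniform random subset and $\Pi_I$ is the coordinate projection, then $\Sigma-\mathrm{Id}=4\,\E(\Pi_I\Sigma\,\Pi_{I^c})$. Therefore
\[
\|\Sigma-\mathrm{Id}\|_{HS}\le\tfrac12\|\Sigma\|_{op}\le\tfrac12+\tfrac12\|\Sigma-\mathrm{Id}\|_{HS}.\qedhere
\]
\end{proof}

\subsection{Entropy computations}

The order statistics form a Markov chain in both directions. Reading them upwards leads to (E0), and reading them downwards leads to (E1).

\begin{lemma}\label{ent}
Let $q$ be defined and regular on $\R$, with $|b(x)|\le C(1+|x|)$, and let $k<n$.

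\noindent (1) Let $P$ be the law of $(\eta_{k+1},D_1,\dots,D_k)$, and let $Q=\Law(\eta_{k+1})\otimes\Law((a_jE_j/j)_{j\le k})$. Put $Z_j=jD_j/a_j$ and $\mathcal F_j=\sigma(E_j,\dots,E_n)$. Then $L=dP/dQ$ exists and, $P$-almost surely,
\[
\log L=\sum_{j\le k}\ell_j,\qquad\ell_j=Z_j-E_j-b(\eta_j)+b(x_j).
\]
Moreover $\E(\ell_j|\mathcal F_{j+1})=\E\big(\psi(b(\eta_j)-b(x_j))\,|\,\mathcal F_{j+1}\big)$, so that
\[
K(P|Q)=\sum_{j\le k}\E\psi\big(b(\eta_j)-b(x_j)\big).
\]

\noindent (2) Put $D_j'=q(\zeta_j)-q(\zeta_{j+1})$. The relative entropy of $\Law(\Gamma_1,D_1',\dots,D_k')$ with respect to $\Law(\Gamma_1)\otimes\Law((a_jE_j/j)_{j\le k})$ is
\[
\sum_{j\le k}\E\psi\big(\tilde b(\zeta_{j+1})-\tilde b(x_j)\big).
\]
\end{lemma}

\begin{proof}
(1) As $q$ is strictly increasing, $\eta_{j+1}$ is determined by $\eta_{k+1},D_k,\dots,D_{j+1}$. Given these variables, the density of $D_j=q(\eta_{j+1}+E_j/j)-q(\eta_{j+1})$ at its observed value is $je^{-E_j}/a(\eta_j)$. Under $Q$ it is $je^{-Z_j}/a_j$. This gives the formula for $L$. By Fubini's theorem,
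\[
\E(jD_j|\mathcal F_{j+1})=\int_0^\infty a(\eta_{j+1}+u)\,je^{-ju}\,du=\E(a(\eta_j)|\mathcal F_{j+1}).
\]
So $Z_j$ may be replaced by $e^{b(\eta_j)-b(x_j)}$ in the conditional mean of $\ell_j$, and $E_j$ by $1$.

(2) We have
\[
D_j'=\frac1n\int_{\Gamma_j}^{\Gamma_{j+1}}e^{\tilde b(\log(n/u))}\,du,\qquad\frac{a_j}j=\frac1n\,e^{\tilde b(x_j)}.
\]
The variables $\Gamma_1,D_1',\dots,D'_{j-1}$ determine $\Gamma_j$. Given them, the density of $D'_j$ at its observed value is $n\exp(\Gamma_j-\Gamma_{j+1}-\tilde b(\zeta_{j+1}))$. Also $\E(nD_j'|\Gamma_j)=\E(e^{\tilde b(\zeta_{j+1})}|\Gamma_j)$. We conclude as in (1).
\end{proof}

\begin{lemma}\label{sum}
Let $g$ be locally absolutely continuous on $\R$ with $\int(g')^2\le1$, and let the $\chi_j$ be as in Lemma \ref{loc}. Then, with an absolute constant $C$,
\[
\sum_{j<n}\E\psi\big(g(\chi_j)-g(x_j)\big)\le C\int_\R(g')^2 .
\]
\end{lemma}

\begin{proof}
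Let $I$ be the interval between $x_j$ and $\chi_j$, and let $h$ be its length. By the Cauchy--Schwarz inequality, $(g(\chi_j)-g(x_j))^2\le h\int_I(g')^2\le h$. Since $\sqrt h\le2+h/8$, the $j$th term is at most
\[
C\int g'(y)^2\,\E\big(he^{h/8}\mathbf 1_{\{h\ge|y-x_j|\}}\big)\,dy\le C\int g'(y)^2\,j^{-1/2}e^{-\sqrt j|y-x_j|/4}\,dy,
\]
where we used the first bound of Lemma \ref{loc}.

It remains to bound $\sum_jj^{-1/2}e^{-\sqrt j|y-x_j|/4}$ uniformly in $y$ and $n$. Put $J=ne^{-y}$, so that $|y-x_j|=|\log(j/J)|$. The indices outside $[J/2,2J]$ contribute at most $\sum_je^{-c\sqrt j}$. Indices inside this interval exist only if $J\ge1/2$, and they contribute at most $CJ^{-1/2}\sum_je^{-c|j-J|/\sqrt J}\le C$.
\end{proof}

\end{document}
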